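# A converse of the MMRV inequality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Csirmaz proved the Gács–Körner theorem by showing that every pair of finite random variables with non-extractable mutual information has an extension violating the Ingleton inequality. By the MMRV inequality, the violation is a lower bound on the distance of the tension region from the origin. We determine how much this method can lose. Among pairs on $N$-letter alphabets whose extensions violate the Ingleton inequality by at most $\varepsilon$, the largest distance has order
$$\varepsilon\Big(\log N+\frac{\log(1/\varepsilon)}{\log\log(1/\varepsilon)}\Big),$$
uniformly for $N\ge2$ and for $\varepsilon$ below an absolute constant. For fixed $N$ and $\varepsilon\to0$ the leading constant is $1$, and it is attained by a binary Z-channel.

## I. Preliminaries

Gács and Körner [1] showed that the mutual information of two finite random variables can be fully extracted as common randomness only if their distribution is *block independent*. For a distribution $Q$ with marginals $q$, this means that the letters of both alphabets have labels $b(\cdot)$ such that
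$$Q(x,y)=q(x)q(y)/\pi_b\quad\text{if }b(x)=b(y)=b,$$
and $Q(x,y)=0$ otherwise. Here $\pi_b>0$ is the probability of block $b$. The short proof of Csirmaz [2] rests on the expressions
$$\begin{aligned}\square&=-I(X;Y)+I(X;Y|U)+I(X;Y|V)+I(U;V),\\ \Delta&=I(X;Z|Y)+I(Y;Z|X)+I(X;Y|Z),\end{aligned}$$
and on the MMRV inequality $\square+\Delta\ge0$ of Makarychev et al. [3]. Fix $(X,Y)$ and put
$$\tau=\min_Z\Delta,\qquad \iota=\sup_{U,V}(-\square),$$
where all variables are finite. Then $\tau$ is the $\ell_1$ distance of the tension region [4] from the origin, and MMRV says that $\iota\le\tau$. Thus each *witness* $(U,V)$ certifies a lower bound on $\tau$. The main step in [2] is that $\tau>0$ implies $\iota>0$.

Matveev and Romashchenko [5], [6] showed that the certificate can be weak. For balanced expanders $\tau$ is large, while $-\square=O(\log H(UVXY))$. Since this estimate depends on the witness, it does not bound $\iota$. Csirmaz and Csirmaz [7] studied $\iota$ numerically. They point out how hard it is to estimate the gap in MMRV even for concrete pairs, and their data suggest that witnesses need arbitrarily large alphabets. We know of no earlier quantitative upper bound on $\tau$ in terms of $\iota$.

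Our main result gives the best such bound, up to a constant factor, when $\iota$ is small. Logarithms are natural, and constants in $O(\cdot)$ are absolute. Let $F(N,\varepsilon)$ be the supremum of $\tau$ over all pairs with $|\mathcal X|,|\mathcal Y|\le N$ and $\iota\le\varepsilon$.

**Theorem 1.** *There are absolute constants $c,C,\varepsilon_0>0$ such that for $N\ge2$, $0<\varepsilon\le\varepsilon_0$ and $L=\log(1/\varepsilon)$,*
$$\max\Big\{(1-o(1))\frac L{\log L},\ c\log N\Big\}\le\frac{F(N,\varepsilon)}\varepsilon\le(1+o(1))\frac L{\log L}+C\log N .$$
*The $o(1)$ terms depend only on $\varepsilon$ and tend to zero with it.*

The first ingredient is a stability theorem which does not depend on the alphabets. For non-negative measures let $h(\mu,\rho)=\|\sqrt\mu-\sqrt\rho\|_2$ be their Hellinger distance. We write $P$ for the distribution of $(X,Y)$, and $p$ for probabilities of single values.

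**Theorem 2.** *For every $P$ there is a block independent distribution $Q$ with $h^2(P,Q)\le6000\,\iota$.*

The term $L/\log L$ in the lower bound comes from a distribution with three atoms.

**Theorem 3.** *Let $XY$ be $01$ with probability $\alpha$, and each of $00$ and $11$ with probability $(1-\alpha)/2$. As $\alpha\to0$,*

1. $\tau=\alpha\log(1/\alpha)+O(\alpha)$;
2. $\iota=\alpha\log\log(1/\alpha)+O(\alpha)$;
3. *$-\square\le\alpha\log k$ whenever $U$ or $V$ takes at most $k$ values.*

Consequently $\tau/\iota$ is unbounded already for two bits. Also, witnesses whose size is bounded in terms of $|\mathcal X|$ and $|\mathcal Y|$ cannot always reach a fixed fraction of $\iota$. In contrast, such a bound exists for $Z$, see [2]. All these results concern witnesses for a single copy of $(X,Y)$.

It is convenient to work with measures which are not normalized. Let $|\mu|$ be the total mass, and put
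$$d(s,t)=s\log(s/t)-s+t,\qquad D(\mu\|\rho)=\sum_w d(\mu(w),\rho(w)).$$
For a measure $\mu$ on a product set, $J(\mu)$ is $|\mu|$ times the mutual information of $\mu/|\mu|$. A conditional mutual information is therefore the sum of $J$ over the *slices* obtained by fixing the condition. Finally, let $\hat H(s_0,\dots,s_k)=\sum s_i\log(s/s_i)$, where $s=\sum s_i$. We use the following standard facts freely. They follow from one-variable calculus, the log-sum inequality and the chain rule [8].

**Lemma 4.**

1. *$d(s,t)\ge(\sqrt s-\sqrt t)^2$. If $s\le Kt$ and $K\ge2$, then $d(s,t)=O(\log K)(\sqrt s-\sqrt t)^2$.*
2. *$d(s+s',t+t')\le d(s,t)+d(s',t')$.*
3. *$J(\mu)\le D(\mu\|\rho)$ for every rank one measure $\rho$, with equality if $\rho$ has the marginals of $\mu$.*
4. *$J(\sum\mu_i)\le\sum J(\mu_i)+\hat H(|\mu_0|,\dots,|\mu_k|)$.*
5. *$\hat H(s_0,\dots,s_k)\le\sum_{i\ge1}s_i(1+\log(s/s_i))$.*

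We also need a well-known form of the Ingleton expression, which is verified by expanding both sides:
$$-\square=I(U;V|XY)-I(U;V|X)-I(U;V|Y)-I(X;Y|UV).\tag{1}$$

Section II proves Theorem 2 and the upper bound of Theorem 1. Section III proves Theorem 3 and the lower bound.

## II. The converse

We assume that $\mathcal X$ and $\mathcal Y$ are disjoint and that all letters have positive probability. Labels and newly introduced symbols are distinct from letters.

*Proof of Theorem 2.* Let $T_x$ be the distribution of $Y$ given $X=x$. Let $M$ be the stochastic matrix with rows $M_y=\mathbb E[T_X|Y=y]$. Define distributions on $\mathcal Y$ by
$$B_y=\sum_{k\ge0}2^{-k-1}(M^k)_y,\qquad A_x=\mathbb E[B_Y|X=x],\qquad G_y=\mathbb E[A_X|Y=y].$$
Then $B_y$ is the average of $G_y$ and the point mass at $y$. In particular, $G_y\le2B_y$.

Toss an independent fair coin $S$. If $S=0$, let $U=X$ and draw $V$ from $B_Y$. If $S=1$, let $U=Y$ and draw $V$ from $A_X$. In both cases $V$ has distribution $A_x$ given $X=x$, so $S$ is independent of $XV$. Moreover, $U$ determines $S$, and $I(X;Y|U)=0$.

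Given $S$, one of $X-Y-V$ and $Y-X-V$ is a Markov chain. Hence $I(U;V)=I(U;V|S)=I(X;Y)-I(X;Y|VS)$, and
$$-\square=I(X;Y|VS)-I(X;Y|V)=I(X;S|YV).$$

In the slice $(y,v)$ the two values of $S$ have masses $w_0=p(y)B_y(v)/2$ and $w_1=p(y)G_y(v)/2\le2w_0$. The corresponding distributions of $X$ are $R_0(x)=p(x|y)$ and $R_1(x)=p(x|y)A_x(v)/G_y(v)$. If $R$ is their weighted mean, the slice contributes at least
$$w_0h^2(R_0,R)+w_1h^2(R_1,R)\ge\frac{w_0w_1}{w_0+w_1}h^2(R_0,R_1)\ge\frac{w_1}3h^2(R_0,R_1).$$
Summing over the slices gives $\mathbb E\,h^2(A_X,G_Y)\le6\iota$.

Put $\bar G_x=\mathbb E[G_Y|X=x]$. By convexity, $\mathbb E\,h^2(A_X,\bar G_X)\le6\iota$ as well. We have $A_x=(T_x+\bar G_x)/2$, and $a=(t+g)/2$ implies $|\sqrt t-\sqrt a|\le(1+\sqrt2)|\sqrt a-\sqrt g|$. The triangle inequality now gives
$$\mathbb E\,h^2(T_X,G_Y)\le(2+\sqrt2)^2\cdot6\iota\le72\iota.\tag{2}$$

It remains to find the blocks. Let $r(x)^2=\mathbb E[h^2(T_x,G_Y)|X=x]$. Multiply the inequality $h(T_x,T_{x'})\le h(T_x,G_y)+h(T_{x'},G_y)$ by $\sqrt{T_x(y)T_{x'}(y)}$ and sum over $y$. By Cauchy–Schwarz,
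$$\big(1-\tfrac12h^2(T_x,T_{x'})\big)\,h(T_x,T_{x'})\le r(x)+r(x').\tag{3}$$

Scan $\mathcal X$ in increasing order of $r$, and make $x$ a *center* if $h(T_x,T_c)>1$ for all earlier centers $c$. Every $x$ then has a center $b(x)$ with $h(T_x,T_{b(x)})\le1$ and $r(b(x))\le r(x)$. By (3), $h(T_x,T_{b(x)})\le4r(x)$.

Let $b(y)$ be a center $c$ minimizing $h(T_c,G_y)$. For any other center $c$ we have $h(T_c,G_y)>1/2$, so $T_c\{y:b(y)\ne c\}\le4r(c)^2$. Define $Q'(x,y)=p(x)T_{b(x)}(y)$ if $b(x)=b(y)$, and $Q'(x,y)=0$ otherwise. This measure has rank at most one in each block, and by (2),
$$h^2(P,Q')\le\mathbb E\,(4r(X)+2r(X))^2\le2592\,\iota .$$
Normalizing $Q'$ at most doubles $h^2$, since the angle between $\sqrt P$ and $\sqrt{Q'}$ is at most $\pi/2$. Letters in blocks of mass zero can be relabeled arbitrarily. If $Q'=0$, then $2592\,\iota\ge1$ and any block independent $Q$ will do. ∎

Next we locate the cells of $\mathcal X\times\mathcal Y$ which can make $\tau$ much larger than $h^2(P,Q)$. In Lemmas 5–7 both alphabets have at most $N$ letters, $N\ge2$, the distribution $Q$ is block independent, and
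$$h^2(P,Q)\le\eta,\qquad0<\eta\le1,\qquad K\ge N^{16},$$
with $K$ larger than a suitable absolute constant.

A letter $z$ is *heavy* if $q(z)\ge Kη$, and *light* otherwise. It is *rare* if $q(z)\le\pi_{b(z)}/K$. The *ends* of a cell $e=(x,y)$ are its row $x$ and its column $y$. The cell is *crossing* if $b(x)\ne b(y)$, and *excess* if $p(e)>KQ(e)$. Crossing cells have total $P$-probability at most $\eta$, and excess cells at most $4\eta$. For every set $S$ of cells,
$$\big|\sqrt{P(S)}-\sqrt{Q(S)}\big|\le\sqrt\eta .\tag{4}$$
Two sets of excess cells matter:

- $\mathcal E$ consists of the crossing excess cells with two heavy ends;
- $\mathcal R$ consists of the other excess cells having an end which is both heavy and rare.

**Lemma 5.** $\tau\le P(\mathcal E\cup\mathcal R)\log(1/\eta)+O(\eta\log K)$.

*Proof.* Define $Z$ on the cells of positive probability as follows.

- (i) On a cell which is not excess, $Z$ is the common label of its ends.
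- (ii) On an excess cell $e$ with two light ends, $Z=e$.
- (iii) On any other excess cell, name the ends $z,z'$ so that $q(z)\ge q(z')$, and let $Z=b(z)$.

By Lemma 4(5), $H(Z|X)+H(Z|Y)$ is at most the sum of $p(e)(1+\log(p(w)/p(e)))$ over the cells $e$ and their ends $w$ with $Z(e)\ne b(w)$. By (4), $p(w)\le2(q(w)+\eta)$. As there are at most $N^2$ excess cells, the sum of $p(e)\log(4\eta/p(e))$ over them is $O(\eta\log N)$. Thus
$$H(Z|X)+H(Z|Y)\le O(\eta\log K)+\sum_{\text{(iii)}}p(e)\log\big(1+q(z')/\eta\big).$$

To bound $I(X;Y|Z)$, compare the slice $Z=b$ with the rank one measure
$$\rho_b(x,y)=(q_b(x)+\xi_b)(q_b(y)+\xi_b)/\pi_b .$$
Here $q_b$ equals $q$ on letters labeled $b$ and is zero elsewhere. We take $\xi_b=\eta/N^2$ if $\pi_b\ge\eta$, and $\xi_b=0$ otherwise. Each $\rho_b$ dominates the corresponding block of $Q$, and their total surplus is at most $3\eta$.

On a cell of type (iii) in the slice we have $\rho_b(e)\ge\eta q(z)/(N^2\pi_b)$, hence $d(p(e),\rho_b(e))\le\rho_b(e)+p(e)\log(4N^2\pi_b/q(z))$. Excess cells have $Q$-mass $O(\eta)$. Applying Lemma 4(1)–(2) to the remaining cells, we get
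$$I(X;Y|Z)\le O(\eta\log K)+\sum_{\text{(iii)}}p(e)\log\big(\pi_{b(z)}/q(z)\big).$$

It remains to bound $(1+q(z')/\eta)\,\pi_{b(z)}/q(z)$. As $z$ is heavy, this is always at most $2/\eta$. Suppose $e\notin\mathcal E\cup\mathcal R$. Then $z$ is not rare. If $z'$ were heavy, $e$ would not be crossing, and $Q(e)=q(z')q(z)/\pi_{b(z)}>\eta$ would contradict $Q(e)<4\eta/K$. So $z'$ is light, and the product is at most $K(K+1)$. ∎

We now construct one witness for each of the two sets. The first spreads every cell of $\mathcal E$ over many scales, and is the source of the double logarithm.

**Lemma 6.** $\iota\ge P(\mathcal E)(\log\log K-O(1))-O(\eta K^{-3/8})$.

*Proof.* Let $m=\lfloor\frac18\log_2K\rfloor$, and order the labels. For every pair $\beta=\{b<b'\}$ and $1\le i\le m$ introduce a symbol $(\beta,i)$, with rates
$$r_b(\beta,i)=2^iK^{-1/2},\qquad r_{b'}(\beta,i)=2^{-i}K^{-1/2}$$
in these two blocks, and rate zero in the others. The rates in one block add up to at most $2NK^{-3/8}<1$. For $e\in\mathcal E$ let $\beta_e$ be the pair of labels of its ends. Let $S_z$ be the set of non-crossing cells with end $z$. If $z$ is heavy, then $P(S_z)\ge K\eta/4$ by (4).

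On a cell $e\in\mathcal E$ choose $i$ uniformly, and set $U=(e,i)$ and $V=(\beta_e,i)$. On any other cell $(x,y)$ choose $U$ and $V$ independently, as follows.

- $V=(\beta,i)$ with probability $r_{b(y)}(\beta,i)$. Otherwise $V=b(y)$.
- For each $e\in\mathcal E$ having an end $z$ with $(x,y)\in S_z$, and each $i$, let $U=(e,i)$ with probability $p(e)/\big(mP(S_z)\,r_{b(z)}(\beta_e,i)\big)$. Otherwise $U=x$.

The sets $S_z$ of the two ends of $e$ are disjoint, and positive rates are at least $K^{-5/8}$. Hence the probabilities of the symbols $(e,i)$ add up to at most $4K^{-3/8}$. By construction, for an end $z$ of $e$,
$$\Pr[XY\in S_z,\ U=(e,i),\ V=(\beta_e,j)]=2^{\pm(j-i)}p(e)/m,\tag{5}$$
with opposite signs at the two ends.

We estimate the four terms of (1). Clearly $I(U;V|XY)=P(\mathcal E)\log m$.

In the slice $Y=y$ the measure of $UV$ is $\mu+\nu$, where $\nu$ comes from $\mathcal E$. The rest, $\mu$, has rank one, since $V$ has the same distribution on all cells contributing to it. By (5), $\mu=\nu$ on the support of $\nu$. Since $d(2s,s)\le s$, we get $D(\mu+\nu\|\mu)\le|\nu|$. Hence $I(U;V|Y)\le P(\mathcal E)$.

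In the slice $X=x$ the measure is $\mu+\nu+\kappa$, coming from $S_x$, from $\mathcal E$, and from the other crossing cells. Again $\mu$ has rank one and agrees with $\nu$ on the support of $\nu$. Let $w$ be the distribution of $U$ on $S_x$, or the point mass at $x$ if $P(S_x)=0$. Under $\kappa$ we have $U=x$. Comparing with the rank one measure $\mu+w\otimes\kappa_V$, where $\kappa_V$ is the $V$-marginal of $\kappa$, gives $J\le|\nu|+|\kappa|\log(1/w(x))$. Hence $I(U;V|X)\le P(\mathcal E)+O(\eta K^{-3/8})$.

Finally, a slice of $UV$ lies in a single row or column unless $U=(e,i)$ and $V=(\beta_e,j)$. Such a slice consists of the two parts in (5), together with mass $p(e)/m$ at $e$ when $i=j$. Each part has $J=0$. By Lemma 4(4)–(5), the slice contributes $O\big((1+|i-j|)2^{-|i-j|}\big)\,p(e)/m$. Summing gives $I(X;Y|UV)=O(P(\mathcal E))$. ∎

The second witness gains a full logarithm on $\mathcal R$.

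**Lemma 7.** $P(\mathcal R)\log K=O(\iota+\eta)$.

*Proof.* By symmetry it suffices to treat the set $\mathcal R'$ of cells $e=(x_e,y_e)\in\mathcal R$ where $y_e$ is heavy and rare. Call a cell *good* if $0<Q/2\le P\le2Q$ on it. The other cells, which include all excess cells, have mass $O(\eta)$ under both $P$ and $Q$.

Let $\theta=1/(8N^2)$. For $e\in\mathcal R'$ define a measure $\mu_e$ on the good cells. It equals $\theta Q$ in row $x_e$ and in column $y_e$, it equals $\theta\,(Q(e)/p(e))\,Q$ in the rest of block $b(y_e)$, and it is zero elsewhere. Then $\sum_e\mu_e\le P/4$. Put $c_y=\eta\sqrt K/q(y)\le1/4$ if $y$ is some $y_e$, and $c_y=0$ otherwise. The witness is given in Table I.

| Cell $XY$ | $U$ | $V$ | Probability |
|---|---|---|---|
| $e\in\mathcal R'$ | $e$ | $y_e$ | $p(e)$ |
| $(x,y)\notin\mathcal R'$ | $e\in\mathcal R'$ | $b(y)$ | $\mu_e(x,y)$ |
| $(x,y)\notin\mathcal R'$ | $x$ | $y$ | $c_y\,p(x,y)$ |
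| $(x,y)\notin\mathcal R'$ | $x$ | $b(y)$ | the rest of $p(x,y)$ |

*Table I. The witness of Lemma 7.*

In (1) use $I(U;V|XY)-I(U;V|Y)=I(X;V|UY)-I(X;V|Y)$. In the slice $U=e$, $Y=y_e$ we have $V=y_e$ exactly when $X=x_e$. This event has mass $p(e)$, and the rest of the slice has mass $\theta(q(y_e)-O(\eta))\ge\theta q(y_e)/2$. Outside $\mathcal R'$, the event $V=y$ has conditional probability $c_y$ on every cell of column $y$. Therefore
$$I(X;V|UY)\ge\sum_ep(e)\log\frac{\theta q(y_e)}{2p(e)},\qquad I(X;V|Y)\le\sum_ep(e)\log\frac1{c_{y_e}}.\tag{6}$$

Only the slices $U=e$, $V=b$ contribute to $I(X;Y|UV)$, and they are the restrictions of $\mu_e$ to the blocks. If $Q(e)=0$, each lies in one row or one column. If $Q(e)>0$, extend the formula for $\mu_e$ to all cells other than $e$, and put mass $\theta p(e)$ at $e$. The result has rank one, and the added mass is $O(\theta\eta)$. So $J(\mu_e)=O(\theta\eta)$, and
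$$I(X;Y|UV)=O(\eta).\tag{7}$$

To bound $I(U;V|X)$, let $\Omega$ be the event that the cell is good and $V=b(Y)$. Let $w_x$ be the distribution of $U$ given $X=x$ and $\Omega$. If row $x$ has no good cell, let $w_x$ give mass $\theta$ to each $e\in\mathcal R'$ in that row, and the rest to $x$. On $\Omega$ we have $V=b(X)$, so
$$I(U;V|X)\le H(U|X)-H(U|X,V,1_\Omega)\le\mathbb E\big[1_{\Omega^c}\log(1/w_X(U))\big].$$
Let $P_x$ and $Q_x$ be the masses of the good cells in row $x$, and let $m_x$ be the mass of $\sum_e\mu_e$ in that row. Since $\frac34P_x\le\Pr[X=x,\Omega]\le P_x$, we have
$$w_{x_e}(e)\ge\theta/2,\qquad w_x(x)\ge2/3,\qquad\log(1/w_x(x))\le2m_x/P_x\ \text{ if }P_x>0 .$$
Thus the cells of $\mathcal R'$ contribute at most $P(\mathcal R')\log(2/\theta)$ to the expectation, and the other cells which are not good contribute $O(\eta)$. Good cells in rows with $Q_x<q(x)/2$ also contribute $O(\eta)$, since there $P_x\le2(q(x)-Q_x)$.

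In the remaining rows $P_x\ge q(x)/4$. The probability of a good cell in row $x$ together with $V=Y$ is at most
$$\sum_y2c_yQ(x,y)\le2N\eta\sqrt K\,q(x)/\pi_{b(x)}.$$
It is zero unless block $b(x)$ contains some $y_e$, and such a block has mass at least $K^2\eta$. The remaining contribution is therefore at most $16N\eta\sqrt K\sum_xm_x/\pi_{b(x)}$, with the sum taken over rows in such blocks.

Each $\mu_e$ adds at most $3\theta/K$ to this sum. Its column adds at most $\theta/K$, because $y_e$ is rare. Its part outside the row and the column adds at most $\theta/K$, because $e$ is excess. For its row we need $q(x_e)/\pi_{b(x_e)}\le1/K$. If $x_e$ is light, this follows from $\pi_{b(x_e)}\ge K^2\eta$. If $x_e$ is heavy, then $e$ is not crossing, and the ratio equals $Q(e)/q(y_e)\le4/K^2$. The sum is thus less than $1/K$, and
$$I(U;V|X)\le P(\mathcal R')\log(2/\theta)+O(\eta).\tag{8}$$

Combining (6)–(8) with $p(e)\le4\eta$ and $K\ge N^{16}$ gives
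$$\iota\ge P(\mathcal R')\log\frac{\theta^2\sqrt K}{16}-O(\eta)\ge\tfrac14P(\mathcal R')\log K-O(\eta).\qquad∎$$

We can now prove the upper bound of Theorem 1. Suppose $\iota\le\varepsilon$. Take $Q$ from Theorem 2, and put
$$\eta=6000\,\varepsilon,\qquad K=\max\{N^{16},\ \exp(L/\log^2L)\}.$$
Lemma 6 gives $P(\mathcal E)\le(1+o(1))\varepsilon/\log L$, and Lemma 7 gives $P(\mathcal R)=O(\varepsilon\log^2L/L)$. By Lemma 5,
$$\frac\tau\varepsilon\le(1+o(1))\frac L{\log L}+O\Big(\log^2L+\frac L{\log^2L}+\log N\Big).$$
The first two error terms are $o(L/\log L)$, as required.

## III. The extremal distributions

*Proof of Theorem 3.* Consider a measure with masses $s,t,r$ on $00,01,11$, and assume by symmetry that $s\ge r$. Then $J=\hat H(s+t,r)-\hat H(t,r)$. The first term is at least $2r\log2$, and $\hat H(t,r)\le(t+r)\log2$. Hence
$$J\ge(\min\{s,r\}-t)\log2.\tag{9}$$

For part 1), note that $H(X|Y)=H(Y|X)=\alpha\log(1/\alpha)+O(\alpha)$. Choosing $Z=X$ gives the upper bound. For arbitrary $Z$, the slice with masses $s,t,r$ contributes to $\Delta-H(X|Y)-H(Y|X)$ the amount
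$$J-\hat H(s,t)-\hat H(t,r)\ge-t\log\frac{s+t+r}t-3t,$$
by the estimates above and Lemma 4(5). By Jensen's inequality these amounts add up to at least $-\alpha\log(1/\alpha)-3\alpha$. This proves 1).

The lower bound in 2) is Lemma 6, applied with $Q$ uniform on $\{00,11\}$, $\eta=2\alpha$ and $K=1/(4\alpha)$.

Now take any witness. Let $A$, $B$ and $C$ be the measures of $UV$ on the events $X=0$, $XY=01$ and $Y=1$, respectively. Then $B\le\min\{A,C\}$ and $|B|=\alpha$. In (1) the terms belonging to $00$ and $11$ cancel, leaving
$$-\square=J(B)-\sigma,\qquad\sigma=J(A)+J(C)+I(X;Y|UV).$$
This proves 3). To finish 2), we show that $J(B)\le\sigma+\alpha\log\log(1/\alpha)+O(\alpha)$.

Let $a$ and $c$ be the rank one measures with the marginals of $A$ and $C$, and let $\omega=\min\{a,c\}$ pointwise. Write $\sigma=\sigma_++\sigma_-$, where $\sigma_+$ collects the terms $d(A,a)$ of $J(A)$ with $A>a$, and the terms $d(C,c)$ of $J(C)$ with $C>c$. At a point where $B>a$ we have $d(A,a)\ge d(B,a)\ge B\log(B/a)-B$, and similarly for $c$. Consequently
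$$\sum B\log(B/\omega)\le\alpha+\sigma_+.\tag{10}$$
By (9), the mass of $\min\{A,C\}$ is at most $2\alpha+I(X;Y|UV)/\log2$. Also
$$\sqrt\omega\le\sqrt{\min\{A,C\}}+(\sqrt a-\sqrt A)_++(\sqrt c-\sqrt C)_+ .$$
Squaring and summing gives
$$|\omega|\le6\alpha+5\sigma_-.\tag{11}$$

The minimum of two rank one measures splits into pieces which nearly have rank one. Write $a=a_1\otimes a_2$ and $c=c_1\otimes c_2$, where $a_1$ and $c_1$ are the $U$-marginals of $A$ and $C$. Let $B_1$ be the $U$-marginal of $B$. For $B_1(u)>0$ put $\Lambda(u)=\lfloor\log_2(a_1(u)/c_1(u))\rfloor$. On the rows with $\Lambda(u)=k$, the rank one measure
$$\omega_k(u,v)=c_1(u)\min\{2^{k+1}a_2(v),\,c_2(v)\}$$
lies between $\omega$ and $2\omega$. Split $B$ according to $\Lambda$, and compare its pieces with the measures $\omega_k$, scaled by a common factor to total mass $\alpha$. By Lemma 4(3)–(4), (10) and (11),
$$\begin{aligned}J(B)&\le\alpha H(\Lambda|XY=01)+\sum B\log(B/\omega)+\alpha\log(2|\omega|/\alpha)\\&\le\alpha H(\Lambda|XY=01)+\sigma+\alpha(1+\log12).\end{aligned}$$

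Since $B_1\le\min\{a_1,c_1\}$, we have $|\Lambda|\le1+\log_2(a_1/B_1)+\log_2(c_1/B_1)$. By Jensen's inequality, the mean of $|\Lambda|$ given $XY=01$ is at most $\ell=1+2\log_2(1/\alpha)$. Comparison with the distribution on the integers proportional to $\exp(-|k|/\ell)$ gives $H(\Lambda|XY=01)\le\log\ell+O(1)$. ∎

Take $\alpha=\varepsilon/(\log L+C')$ with a large constant $C'$. For small $\varepsilon$ we have $L\le\log(1/\alpha)\le2L$. Hence $\iota\le\varepsilon$ and $\tau\ge(1-o(1))\varepsilon L/\log L$. This is the first lower bound in Theorem 1.

For the second, let $(X,Y)$ be a uniformly random incident point–line pair in a projective plane of order $q$, with $n=q^2+q+1$ points. This example of non-extractability is due to Muchnik [9]. Using its spectrum to bound Ingleton violations is the idea of [5], and a sharper estimate of its $\tau$ is in [6]. We need an error term which does not depend on the witness, so we give a direct argument.

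**Lemma 8.** *For this pair, $\iota=O(1)$ and $\tau\ge\frac12\log q-O(1)$.*

*Proof.* Write $\bar s=\min\{s,3/2\}$, and put
$$\gamma(s,t)=\max\big\{0,\ s-1,\ t-1,\ \min\{s,t-s\},\ \min\{t,s-t\},\ \tfrac12(\bar s+\bar t-1)\big\}.$$
Let $f(x)=q^{-s(x)}$ and $g(y)=q^{-t(y)}$ be distributions on points and on lines. We claim that the sum of $fg\,q^\gamma$ over incident pairs in their supports is $O(1)$. It suffices to check each entry of the maximum separately.

The first three entries give at most $2$ each. The fourth gives $\sum\min\{g(y),f(x)^2\}$. On each line $y$, bound the term of its heaviest point $x_y$ by $g(y)$, and the other terms by $f(x)f(x_y)$. Two points lie on only one line, so the total is at most $2$. The fifth entry is symmetric.

The last entry gives $q\sum\tilde f(x)\tilde g(y)$, where $\tilde f=\min\{f,q^{-3/4}\sqrt f\}$ and $\tilde g$ is defined similarly. These vectors have $\ell_1$ norm at most $1$ and $\ell_2$ norm at most $q^{-3/4}$. The second singular value of the incidence matrix is $\sqrt q$, so the total is at most $q\big((q+1)/n+\sqrt q\,q^{-3/2}\big)\le2$. This proves the claim.

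For any variable $W$ define random exponents by $p(X|W)=q^{-s}$ and $p(Y|W)=q^{-t}$. By the claim, $p(X|W)p(Y|W)q^\gamma/p(XY|W)$ has bounded mean. Jensen's inequality gives
$$I(X;Y|W)\ge\mathbb E\,\gamma(s,t)\log q-O(1).\tag{12}$$

Let $s,t,\gamma$ belong to $U$, and $s',t',\gamma'$ to $V$. Put $j=\max\{0,\,2-s-s',\,2-t-t'\}$. Then
$$\mathbb E\,\frac{q^jp(U)p(V)}{p(UV)}\le1+q^2\sum_xp(x)^2+q^2\sum_yp(y)^2\le3,$$
so $I(U;V)\ge\mathbb E\,j\log q-\log3$. As $I(X;Y)\le\log(q+1)$, the bound $\iota=O(1)$ follows once we show $\gamma+\gamma'+j\ge1$.

If both $\bar s+\bar s'+j\ge2$ and $\bar t+\bar t'+j\ge2$, the last entries of $\gamma$ and $\gamma'$ suffice. Otherwise we may assume by symmetry that $s>3/2$ and $s'<1/2$. There are three cases.

- If $t\ge3/2$, then $\gamma\ge1$.
- If $t'\ge2s'$, add $\gamma\ge s-1$, $\gamma'\ge s'$ and $j\ge2-s-s'$.
- Otherwise add $\gamma\ge t-\frac12$, $\gamma'\ge t'-s'\ge t'-\frac12$ and $j\ge2-t-t'$.

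For $\tau$, apply (12) with $W=Z$ to get
$$\begin{aligned}\Delta&=2\log(q+1)-H(X|Z)-H(Y|Z)+3I(X;Y|Z)\\&\ge\mathbb E(2-s-t+3\gamma)\log q-O(1).\end{aligned}$$
If $s,t\le3/2$, then $2\gamma\ge s+t-1$. Otherwise $\gamma\ge1/2$ and $2\gamma\ge s+t-2$. In both cases $2-s-t+3\gamma\ge1/2$. ∎

To scale this example down, use it with probability $\lambda$, and otherwise let $X$ and $Y$ each take a new letter. The indicator $W$ of this choice is a function of $X$ and also a function of $Y$. Conditioning every term on $W$ therefore does not increase $\Delta$, and it decreases $\square$ by $H(W|UV)\ge0$. The new pair has $\iota=O(\lambda)$ and $\tau\ge\lambda(\frac12\log q-O(1))$.

For large $N$, choose a prime $q$ between $\sqrt N/4$ and $\sqrt N/2$, and let $\lambda$ be a small constant multiple of $\varepsilon$. This gives $F(N,\varepsilon)\ge c\,\varepsilon\log N$. For bounded $N$ the same inequality follows from the first lower bound. This completes the proof of Theorem 1.
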